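# When Is Targeted Maximum Likelihood Estimation Doubly Robust?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted maximum likelihood estimation (TMLE) solves the efficient influence function equation, improves the likelihood of an initial fit, and is expected to inherit the double robustness of the influence function. We determine when these three properties are compatible. For the bilinear functionals of Robins, Li, Tchetgen Tchetgen and van der Vaart, they are compatible exactly when the target has a missing-data structure, and three fluctuation parameters then suffice. For every other target in the class, at a generic law, no finite-dimensional update has all three, whatever its submodel or optimizer. This covers the expected conditional covariance and the mean under exponentially tilted nonresponse. A finite-sample expansion transfers the obstruction to centralized and federated TMLE. With one nuisance function initialized at its exact value, these estimators can be inconsistent, and they can lose efficiency once the other error is of order $n^{-1/4}$. Replacing the likelihood by a fixed covariate-local loss does not remove the obstruction. For one-parameter fluctuations, we extend it to general smooth nonlinear targets.

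## 1 Introduction

A doubly robust estimator uses two nuisance estimates and stays consistent when either is wrong. The analyst does not need to know which one failed. The same structure lets an accurate nuisance estimate compensate for an inaccurate one, which underlies much of inference with machine learning (Chernozhukov et al., 2018).

TMLE updates an initial density by maximizing the likelihood along finite-dimensional submodels until the efficient influence function (EIF) has empirical mean zero (van der Laan and Rubin, 2006). Its double robustness is usually explained through this equation. But the equation is solved at the *updated* density, so the explanation requires a correct nuisance function to survive the update. In the classical missing-data construction it does, because the likelihood factorizes and the propensity score is left alone.

Li, Wang and Gan (2026) federate TMLE for an arbitrary target. Their analysis rests on short messages, descent of the loss, and a certificate for the EIF equation. They assume that the remainder at the terminal density is small, and they ask whether the estimates retained by clients are doubly robust without further conditions. We study the general question behind this: for which targets can *any* procedure with those three ingredients be doubly robust?

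Theorem 4.1 answers it for the bilinear class of Robins et al. (2008). Either the target has a missing-data structure, or finite dimension, likelihood ascent and the EIF equation together exclude double robustness at a generic law. Adding finitely many clever covariates cannot help.

The proof linearizes the update. Likelihood ascent makes the linearization a contraction. Double robustness then forces two conditional second-moment functions of the nuisance residuals to satisfy a polynomial equation. We show that such an equation holds generically only for missing-data targets.

Theorem 4.2 gives the resulting bias of the sample algorithms, including gradient aggregation, local averaging and client retirement. It answers the question of Li, Wang and Gan in the negative. Section 4.3 treats other losses and other targets, and Section 4.4 shows what remains attainable. Section 5 computes the bias in a randomized trial.

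## 2 Preliminaries

### 2.1 The target parameter and its remainder

An observation is $O=(X,W)$. Densities are taken with respect to a product $\mu_X\otimes\mu_W$ of probability measures. We assume that $\mu_X$ is nonatomic, although Theorems 4.2, 4.3 and 4.5 do not need this. The model $\mathcal M$ consists of all densities that are bounded and bounded away from zero, with the topology of $L^\infty$. *Smooth* means infinitely Fréchet differentiable in this norm.

The true density is $p_0$, with expectation $P_0$ and conditional expectation $E_0$. Put
$$L_0^\infty=\{e\in L^\infty:P_0e=0\},\qquad p_t=p_0(1+te)\quad(e\in L^\infty_0).$$

A target $\Psi:\mathcal M\to\mathbb R$ is *smooth* if $d\Psi_p[h]=\int D(p)h$, where $\int D(p)p=0$ and $p\mapsto D(p)\in L^\infty$ is smooth. The function $D(p)$ is the EIF. Taylor's theorem gives, for $p=p_0(1+g)$,
$$R_2(p,p_0):=\Psi(p)-\Psi(p_0)+P_0D(p)=Q(g)+O(\|g\|_\infty^3),\tag{1}$$
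where $Q(g)=-\tfrac12d^2\Psi_{p_0}[p_0g,p_0g]$.

### 2.2 Bilinear targets

Let $T\ge0$, $A$, $Y$ and $S$ be known bounded functions of $O$. Assume that the Gram matrix of $T(x,\cdot),A(x,\cdot),Y(x,\cdot)$ in $L^2(\mu_W)$ is positive definite, uniformly in $x$. A *bilinear target* and its nuisance functions are
$$\Psi(p)=E_p[S+Tab],\qquad a=\frac{E_p[A\mid X]}{\tau},\qquad b=\frac{E_p[Y\mid X]}{\tau},\qquad \tau=E_p[T\mid X].$$
With the residuals $U=A-aT$ and $V=Y-bT$, direct calculation gives
$$D(p)=S+aY+bA-abT-\Psi(p),\qquad R_2(p,p_0)=-P_0[T(a-a_0)(b-b_0)].\tag{2}$$
For a fixed initial $p$, the one-step estimator $\Psi(p)+P_nD(p)$ is therefore unbiased if $a=a_0$ or $b=b_0$.

**Definition 2.1 (Missing-data type).** A bilinear target is of *missing-data type* if the following holds for almost every $x$, up to $\mu_W$-null sets. The function $T(x,\cdot)$ has only one nonzero value. One of $A(x,\cdot),Y(x,\cdot)$ is constant on $\{T>0\}$, and the other vanishes on $\{T=0\}$.

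Thus $T$ is a multiple of a response indicator, and one nuisance function is a regression among respondents. In the following examples, $R$ is such an indicator and $Y_1,Y_2$ are outcomes.

| Target | $(T,A,Y,S)$ | Missing-data type |
|---|---|---|
| Mean missing at random | $(R,\,1,\,RY_1,\,0)$ | yes |
| Nonrespondents' contribution to that mean | $(R,\,1-R,\,RY_1,\,0)$ | yes |
| Expected conditional covariance | $(1,\,Y_1,\,-Y_2,\,Y_1Y_2)$ | no |
| Mean under tilted nonresponse, $\lambda\ne0$ | $(Re^{\lambda Y_1},\,1-R,\,RY_1e^{\lambda Y_1},\,RY_1)$ | no |

The last target is the sensitivity-analysis functional of Scharfstein, Rotnitzky and Robins (1999).

Three functions of $X$ will govern the analysis:
$$\gamma=\frac{E_p[UV\mid X]}{\tau},\qquad \omega=\frac{E_p[U^2\mid X]\,E_p[V^2\mid X]}{\tau^2},\qquad \chi=\frac{E_p[UD\mid X]^2+E_p[VD\mid X]^2}{\tau^2}.$$
For a missing-data target, $UV$ is, given $X$, a constant multiple of $U$ or of $V$. Hence $\gamma=0$ at every $p$.

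### 2.3 Targeting as a map on initial estimates

Fix $p_0$. A *targeting map* assigns a density $\mathcal Tp\in\mathcal M$ to each initial density $p$ near $p_0$. It represents the output of a procedure when sample means are replaced by means under $P_0$.

**Definition 2.2 (Dimension).** A targeting map has *dimension at most $q$* if there is a linear map $K$ on $L_0^\infty$, of rank at most $q$, such that for every $e\in L_0^\infty$,
$$\mathcal Tp_t=p_0\{1+t(e-Ke)\}+o(t)\quad\text{in }L^\infty\text{ as }t\to0.$$

Suppose, for instance, that a server adaptively collects $q$ means $y_j=P_0\phi_j(p,y_1,\dots,y_{j-1})$ and outputs $\Gamma(p,y)$. Suppose the maps $\phi_j$ and $\Gamma$ are smooth, and the output is $p$ whenever the means are computed under $p$ itself. By the chain rule, the dimension is at most $q$. Theorem 4.2 shows that a $q$-parameter TMLE iterated to convergence also has dimension at most $q$.

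We consider three properties, each required for all $p$ near $p_0$.

- **(E) Estimating equation:** $P_0D(\mathcal Tp)=0$.
- **(L) Likelihood ascent:** $P_0\log\mathcal Tp\ge P_0\log p$.
- **(R) Double robustness:** $\Psi(\mathcal Tp)=\Psi(p_0)$ whenever $p$ has $a=a_0$ or $b=b_0$.

## 3 Algorithms

### 3.1 Pooled and federated likelihood targeting

A *fluctuation rule regular at $p_0$* is a smooth map $(p,\epsilon)\mapsto p(\epsilon)\in\mathcal M$, defined near $(p_0,0)$, with $\epsilon\in\mathbb R^q$ and $p(0)=p$. The span of its scores
$$s(p)=\nabla_\epsilon\log p(\epsilon)\big|_{\epsilon=0}$$
must contain $D(p)$, and the scores must be linearly independent at $p_0$. When $D(p_0)\neq0$, examples with $q=1$ include the linear, exponential and logistic tilts. Another is the universal least favorable submodel of van der Laan and Gruber (2016), which is the flow of $p\mapsto pD(p)$.

An i.i.d. sample of size $n$ is divided among $M$ silos. Silo $m$ has $N_m$ observations and empirical measure $\mathbb P_m$, and the pooled measure is $P_n$. Let $\hat\epsilon(p,\mathbb P)$ maximize $\mathbb P\log p(\epsilon)$ over a fixed, sufficiently small ball. In our results this maximizer is interior, so it is also the global maximizer when the log-likelihood is concave.

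The iteration is $p^{k+1}=p^k(\epsilon^k)$, with either
$$\epsilon^k=\hat\epsilon(p^k,P_n)\qquad\text{or}\qquad\epsilon^k=\sum_m\alpha_m\hat\epsilon(p^k,\mathbb P_m).\tag{3}$$
The first choice is centralized TMLE, or FedTMLE-G of Li, Wang and Gan (2026) with exact inner solves. The second is their FedTMLE-L. We let the probability weights $\alpha_m$ change up to $M$ times, in any data-dependent way. This includes FedTMLE-LR, with exact or tolerance-based retirement.

### 3.2 A product fluctuation

For a bilinear target, put
$$D_1=U\,\frac{E_p[DU\mid X]}{E_p[U^2\mid X]},\qquad D_2=V\,\frac{E_p[DV\mid X]}{E_p[V^2\mid X]}.$$
Let $D_3$ be the residual of $D$ after projection, given $X$, on the span of $U$ and $V$. For a missing-data target, $\gamma=0$, so $D=D_1+D_2+D_3$ is an orthogonal decomposition. For such targets we use the *product rule*
$$p(\epsilon)=p\prod_{j=1}^3\{1+\epsilon_jD_j(p)\},\qquad |\epsilon_j|\,\|D_j(p)\|_\infty\le\tfrac12.\tag{4}$$
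Components that vanish at every $p$ are dropped, and $\epsilon_j=0$ whenever $D_j(p)=0$. The log-likelihood splits into at most three concave scalar problems.

## 4 Theoretical Properties and Scope

All proofs are in Section S.2.

### 4.1 The dichotomy

For a bilinear target, let $\mathcal G$ be the set of densities at which no nonzero real polynomial $F$ satisfies
$$F\{\gamma(X),\omega(X)\}\,\chi(X)=0\quad\text{almost surely}.$$
For example, $p_0\in\mathcal G$ if $(\gamma(X),\omega(X))$ has a Lebesgue density and $\chi\not\equiv0$.

**Theorem 4.1 (Doubly robust targeting).** *Let $\Psi$ be a bilinear target.*

*(i) Suppose $\Psi$ is of missing-data type. For every $p_0$ in an open dense subset of $\mathcal M$, iterating the product rule under $P_0$ defines a targeting map of dimension at most three that satisfies (E), (L) and (R).*

*(ii) Suppose $\Psi$ is not of missing-data type. Then $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal M$, and at no $p_0\in\mathcal G$ does a finite-dimensional targeting map satisfy (E), (L) and (R).*

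*More precisely, in case (ii), for each $p_0\in\mathcal G$ and each $q$ there is $\eta_q>0$ with the following property. For every targeting map of dimension at most $q$ that satisfies (E) and (L), there is $e\in L_0^\infty$ with $P_0e^2=1$ such that $p_t$ has the true covariate law and one true nuisance function, while*
$$\lim_{t\to0}\frac{|\Psi(\mathcal Tp_t)-\Psi(p_0)|}{t^2}\ge\eta_q.$$

Neither $\mathcal G$ nor $\eta_q$ depends on the procedure. The conclusion concerns the bias itself, so it also excludes updates that disturb both nuisance functions but arrange for the errors to cancel in (2). It applies equally when $\Psi$ is targeted jointly with other parameters.

The boundary between the two cases is abrupt. In the tilted nonresponse model, case (i) holds at $\lambda=0$ and case (ii) holds at every $\lambda\ne0$. The one-step estimator is doubly robust for all $\lambda$.

### 4.2 Statistical error of the algorithms

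Let $\Pi e$ be the residual of $e$ after projection in $L^2(p_0)$ on the scores $s(p_0)$.

**Theorem 4.2 (Error after targeting).** *Fix a smooth target, a $q$-parameter rule regular at $p_0$, the number of silos, and $e\in L_0^\infty$. There are constants $c_1,c_2>0$ and a random variable $\zeta_n=O_{\mathbb P}\{(\min_mN_m)^{-1/2}\}$ with the following property. Start (3) at $p^0=p_t$, and suppose $\rho:=|t|+\zeta_n\le c_1$. Then, for all $k\ge1$ and all $\mathbb P\in\{P_n,\mathbb P_1,\dots,\mathbb P_M\}$,*
$$\big|\Psi(p^k)+\mathbb PD(p^k)-\Psi(p_0)-\mathbb PD(p_0)-t^2Q(\Pi e)\big|\le c_2\rho(\zeta_n+\rho^2).\tag{5}$$
*Pooled updates also satisfy $|P_nD(p^k)|\le(c_2\rho)^{k+1}$.*

*When run under $P_0$, the iteration converges from every $p$ near $p_0$. Its limit is a targeting map of dimension at most $q$, with $I-K=\Pi$, that satisfies (E) and (L).*

The one-step estimator has second-order bias $t^2Q(e)$. Targeting replaces this by $t^2Q(\Pi e)$. By (5), further iterations do not remove the new term, and neither does a one-step correction at the end.

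**Corollary 4.1 (Inconsistency and loss of efficiency).** *In case (ii) of Theorem 4.1, take $p_0\in\mathcal G$ and any rule regular at $p_0$. Let $M$ be fixed and $N_m\asymp n$. There is a direction $e$ that preserves the covariate law and one nuisance function and has $\beta:=Q(\Pi e)\ne0$. Start at $p_t$ and stop at any index $k\ge1$, possibly data dependent.*

*(a) Let $t\neq0$ be fixed and sufficiently small. If $\mathbb PD(p^k)=o_{\mathbb P}(1)$ for the pooled sample or for one silo, then $|\Psi(p^k)-\Psi(p_0)|\ge|\beta|t^2/2$ with probability tending to one.*

*(b) If $t=t_n\to0$ and $P_nD(p^k)=o_{\mathbb P}(n^{-1/2})$, then*
$$\Psi(p^k)-\Psi(p_0)=P_nD(p_0)+\beta t_n^2+o_{\mathbb P}(n^{-1/2}+t_n^2).$$

In part (b), TMLE is efficient if and only if $t_n=o(n^{-1/4})$. The one-step estimator from the same initial fit is efficient whenever $t_n\to0$.

Part (a) applies to the estimates retained by retired clients. Retirement does occur: a single client using the universal least favorable submodel retires after one update. Retained estimates are therefore not doubly robust in general.

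For missing-data targets, the product rule restores both forms of robustness. Write $a^k,b^k$ for the nuisance functions of $p^k$.

**Theorem 4.3 (Robustness of the product rule).** *Let $\Psi$ be of missing-data type. Then (4) defines a density, and the following hold.*

*(a) Run the rule under $P_0$ from any $p^0\in\mathcal M$ with $a^0=a_0$ or $b^0=b_0$. Then $\Psi(p^k)-\Psi(p_0)=-P_0D(p^k)$ for every $k$.*

*(b) Suppose none of the undropped components $D_j(p_0)$ vanishes. Let $p^0$ be independent of the sample, with*
$$\|p^0-p_0\|_\infty=O_{\mathbb P}(n^{-c}),\qquad \|a^0-a_0\|_{L^2(p_0)}\|b^0-b_0\|_{L^2(p_0)}=o_{\mathbb P}(n^{-1/2})$$
*for some $c\in(0,1/2]$. After any fixed number $k\ge1/(2c)$ of pooled updates,*
$$\Psi(p^k)-\Psi(p_0)=P_nD(p_0)+o_{\mathbb P}(n^{-1/2}).$$

### 4.3 Other losses and other targets

Let $\mathcal H=\{e\in L^2(p_0):E_0[e\mid X]=0\}$. Call a loss $L$ *covariate-local at $p_0$* if
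$$P_0L\{p_0(1+g)\}-P_0L(p_0)=\tfrac12P_0[g\,Gg]+o(\|g\|_\infty^2)$$
for an operator $G$ with two properties. It is bounded, self-adjoint and coercive on the mean-zero subspace of $L^2(p_0)$. It maps $\mathcal H$ into itself and commutes there with multiplication by bounded functions of $X$. The log loss qualifies. For finite $W$, so does the conditional Brier score plus the log loss of $X$.

**Theorem 4.4 (No universal local loss).** *Suppose $\dim L^2(\mu_W)\ge3$. For every $p_0$ and every loss $L$ that is covariate-local at $p_0$, there is a bilinear target for which no finite-dimensional targeting map satisfies (E), (R) and $P_0L(\mathcal Tp)\le P_0L(p)$.*

For a scalar target, Li, Wang and Gan use a one-parameter fluctuation. For likelihood rules of this size we can drop the bilinear structure. Call linear spaces $E_1,\dots,E_r\subset L_0^\infty$ a *robustness pattern* at $p_0$ if:

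- $Q$ vanishes on each $E_j$;
- no $E_j$ is orthogonal to $D(p_0)$;
- their sum is dense in the mean-zero subspace of $L^2(p_0)$.

Each $E_j$ represents one kind of misspecification that biases the plug-in estimator but, to second order, not the one-step estimator. For a bilinear target with $D_3(p_0)\neq0$, the directions that fix $a$ and those that fix $b$ form such a pattern.

**Theorem 4.5 (One-parameter rules).** *Let $\Psi$ be any smooth target. The set where $d^2\Psi\neq0$ has an open dense subset on which the following holds. For every robustness pattern and every regular rule with $q=1$, some $e\in\bigcup_jE_j$ has $Q(\Pi e)\ne0$.*

By (5), TMLE is then inconsistent along a direction in the pattern. The proof rests on a rigidity property: a functional whose Hessian annihilates its EIF throughout an open set is locally affine there.

### 4.4 What remains attainable

**Proposition 4.6 (Any two properties).** *Let $\Psi$ be bilinear, with $D_3(p_0)\ne0$. Any two of (E), (L) and (R) are satisfied by some targeting map of dimension one.*

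The maps that keep (R) move the density until its plug-in value equals the one-step estimate computed from the *initial* fit. Each silo needs to send only one number. Moving along $D_3$ gives up likelihood ascent, and moving along $D$ gives up the EIF certificate.

## 5 Example

Let $X=\pm1$ with equal probability, and let the treatment $Z$ be an independent fair coin. Let $Y$ be binary with conditional mean $1/2+ZX/4$. The target is the average effect on the treated, whose true value is zero.

Write $\pi=P(Z=1)$, let $a$ be the conditional odds of treatment, and let $b=E[Y\mid Z=0,X]$. Then
$$D(p)=\pi^{-1}\{Z(Y-b-\Psi)-(1-Z)a(Y-b)\},$$
$$R_2(p,p_0)=(1-\pi_0/\pi)\{\Psi(p)-\Psi(p_0)\}+\pi^{-1}P_0[(1-Z)(a-a_0)(b-b_0)].$$
In particular, $D(p_0)=(2Z-1)(2Y-1)$.

Take $e=2(1+X)(1-Z)(2Y-1)$. The initial density $p_t$ has control regression $1/2+t(1+X)$ and is correct in every other respect. The one-step estimator is unbiased.

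For a one-parameter rule, $P_0[eD(p_0)]=-1$ and $P_0D(p_0)^2=1$, so $\Pi e=e+D(p_0)$. In this direction the derivatives of $\Psi$, $a$ and $b$ are $0$, $X/2$ and $1/2+X$. Hence
$$Q(\Pi e)=E\left[\tfrac X2\left(\tfrac12+X\right)\right]=\tfrac12 .$$
Every regular one-parameter TMLE, including the universal least favorable one, therefore has large-sample bias $t^2/2+O(t^3)$. In correcting the outcome regression, it introduces confounding into a propensity score that was exact.

## 6 Conclusion

For bilinear targets, double robustness of finite-dimensional likelihood targeting is generically equivalent to a missing-data structure. Outside that structure, a protocol that certifies both likelihood ascent and the EIF equation can lose the robustness that its initial fit offered.

The result has limits. It concerns a generic law, and special laws such as those with $\gamma=0$ lie outside $\mathcal G$. It does not exclude losses designed for the particular target. We also have not determined how $\eta_q$ depends on $q$, so fluctuations whose dimension grows with $n$ are not covered. Finding the growth needed for rate double robustness would give the communication cost of keeping all three properties asymptotically.

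# Supplement

## S.1 Related work

Robins and Rotnitzky (2001), Rotnitzky, Smucler and Robins (2021) and Ying (2024) study when an estimating function is doubly robust. Our targets already have such a function, and we ask whether a likelihood update can keep its robustness.

The positive half of Theorem 4.1 builds on the missing-data constructions of Scharfstein, Rotnitzky and Robins (1999) and van der Laan and Rubin (2006). Fluctuating orthogonal components separately is standard there. Theorem 4.3 adapts this idea to the whole class of Definition 2.1. The new contribution is the converse. Proposition 4.6 is in the spirit of known representations of one-step estimators as plug-in estimators (see Rotnitzky, Smucler and Robins, 2025).

The closest warnings concern particular procedures. Díaz and Rosenblum (2015) note that the choice of submodel may matter asymptotically under misspecification, and they compare submodels by simulation. Tan (2010) modifies a nonparametric likelihood estimator that is not doubly robust. Qiu (2024) reports poor small-sample behavior of some TMLEs of the effect on the treated. Robins and Ritov (1997) establish a different limitation, for estimators that ignore a known propensity score. We know of no earlier obstruction that covers all finite-dimensional updates.

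Lemma S.1 was motivated by the two-subspace theory of Halmos (1969). The double-commutator step in Section S.2.6 is a classical fact about normal operators (see Putnam, 1967), which we prove in the form needed.

## S.2 Proofs of all results

### S.2.1 Proof of Theorem 4.1

We first prove two lemmas.

**Lemma S.1.** *Let $u,v:\mathcal L\to\mathcal H$ be bounded operators between real Hilbert spaces. Suppose that $\gamma:=u^*v=v^*u$, that $\gamma$, $u^*u$ and $v^*v$ commute, and that $(h,h')\mapsto uh+vh'$ is bounded below. Put $\omega=(u^*u)(v^*v)$.*

*Let $C$ be a contraction on $\mathcal H$ such that $I-C$ has finite rank and*
$$\langle u^*Ce,v^*Ce\rangle=0\qquad\text{for all }e\in\ker u^*\cup\ker v^*.\tag{S.1}$$
*Then there is a nonzero real polynomial $F$ with $F(\gamma,\omega)u^*d=F(\gamma,\omega)v^*d=0$ for every $d\perp\ker(I-C)$.*

*Proof.* Put $K=I-C$. Since $C$ and $C^*$ are contractions,
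$$2\langle Ke,e\rangle\ge\max\{\|Ke\|^2,\|K^*e\|^2\}.\tag{S.2}$$
Hence $\ker K=\ker K^*$, and the orthogonal complement of this space is the range of $K$. Let $r$ be the dimension of the range. The case $r=0$ is trivial. Otherwise, let $\Phi$ be an isometry from $\mathbb R^r$ onto the range. Then $K=\Phi B\Phi^*$, and (S.2) gives $\theta^\top B\theta>0$ for $\theta\ne0$.

The space $\mathcal H$ is the direct sum of the closed spaces $\operatorname{ran}u$, $\operatorname{ran}v$ and $\ker u^*\cap\ker v^*$. Accordingly, write $\Phi=u\alpha+v\beta+z$, where $\alpha,\beta:\mathbb R^r\to\mathcal L$ and $u^*z=v^*z=0$.

Let $E=\Phi^*(\ker u^*)\subset\mathbb R^r$, with orthogonal projector $\pi_1$. Take $e,e'\in\ker u^*$ with $\Phi^*e'=0$. Then $Ce'=e'$ and $u^*Ce=-u^*\Phi B\Phi^*e$. Polarizing (S.1) gives
$$\langle u^*\Phi B\Phi^*e,\;v^*e'\rangle=0.$$
Thus, for $\theta\in E$, the functional $e'\mapsto\langle vu^*\Phi B\theta,e'\rangle$ on $\ker u^*$ depends only on $\Phi^*e'$. It equals $\langle J\theta,\Phi^*e'\rangle$ for a linear map $J:E\to E$. For $\theta\perp E$, we have $\Phi\theta\perp\ker u^*$.

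Put $J_1=J\pi_1+I-\pi_1$. The last two facts show that the range of $vu^*\Phi B\pi_1-\Phi J_1$ lies in $(\ker u^*)^\perp=\operatorname{ran}u$. Its component in $\operatorname{ran}v$ therefore vanishes:
$$(u^*u\,\alpha+\gamma\beta)B\pi_1=\beta J_1.$$
Exchanging $u$ and $v$ gives matrices $\pi_2,J_2$ with
$$(\gamma\alpha+v^*v\,\beta)B\pi_2=\alpha J_2.$$

Regard $(\alpha,\beta)$ as a row of $2r$ elements of $\mathcal L$. The two equations say that this row is annihilated by
$$\begin{pmatrix}J_2-\gamma B\pi_2&-(u^*u)B\pi_1\\-(v^*v)B\pi_2&J_1-\gamma B\pi_1\end{pmatrix}.$$
The entries of this matrix are commuting operators on $\mathcal L$. Multiplying by the adjugate shows that its determinant annihilates $\alpha$ and $\beta$. Rescaling the blocks shows that the determinant is $F(\gamma,\omega)$, where
$$F(x,y)=\det\begin{pmatrix}J_2-xB\pi_2&-B\pi_1\\-yB\pi_2&J_1-xB\pi_1\end{pmatrix}.$$

To see that $F\ne0$, note that $F(x,0)=\prod_{i=1}^2\det(J_i-xB\pi_i)$. The matrix $J_1-xB\pi_1$ is the identity on $E^\perp$, so its determinant is that of $J-x\pi_1B$ on $E$. The map $\pi_1B$ is invertible on $E$, because $\theta^\top B\theta>0$. This determinant is therefore a nonzero polynomial in $x$, and the same holds for $i=2$.

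Finally, every $d\perp\ker K$ has the form $\Phi\theta$. Hence $u^*d=(u^*u\,\alpha+\gamma\beta)\theta$ and $v^*d=(\gamma\alpha+v^*v\,\beta)\theta$ are annihilated by $F(\gamma,\omega)$. ∎

For the second lemma, fix $x$. Let $\mathcal S\subset\mathbb R^4$ be the support of $(T,A,Y,S)(x,\cdot)$ under $\mu_W$. Let $\phi$ be the vector of monomials of degree at most two in these four variables, and let $\mathcal E_x$ be the linear span of $\phi(\mathcal S)$.

For a signed measure $m$ on $\mathcal S$ with $\tau=m(T)\ne0$, set $a=m(A)/\tau$, $b=m(Y)/\tau$ and $f=S+aY+bA-abT$. Define
$$\gamma=\frac{m(UV)}{\tau},\qquad\omega=\frac{m(U^2)m(V^2)}{\tau^2},\qquad\chi=\frac{m(Uf)^2+m(Vf)^2}{\tau^2}.$$
These are rational functions of $m(\phi)\in\mathcal E_x$. They are unchanged by rescaling $m$, and they agree with Section 2.2 when $m$ is a conditional law.

**Lemma S.2.** *If the condition of Definition 2.1 fails at $x$, then $F(\gamma,\omega)\chi$ is a nonzero rational function on $\mathcal E_x$ for every nonzero polynomial $F$.*

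*Proof.* Rational functions on a vector space form a field, so we treat the two factors separately. Subscripts denote values at points of $\mathcal S$.

*The factor $\chi$.* Choose three points with linearly independent vectors $(T_i,A_i,Y_i)$. For each $(a,b)$, there is a unique signed measure $m$ on them with $m(T,A,Y)=(1,a,b)$. Its weights are nonzero affine functions of $(a,b)$, and the $f_i$ are distinct polynomials in $(a,b)$. Choose $(a,b)$ so that the weights are nonzero and the values $f_i$ are distinct.

The functions $U,V$ are linearly independent on the three points. Thus only multiples of $m$ annihilate both. If $\chi=0$, then $fm$ is such a multiple, so $f$ is constant on the three points. This is a contradiction.

*The factor $F(\gamma,\omega)$.* Suppose it vanishes identically. We may take $F$ irreducible, and we will derive the condition of Definition 2.1.

The function $\omega-\gamma^2$ is positive for a measure with positive weights on the three points above. So $F(x,y)$ is not a multiple of $y-x^2$, and $F(x,x^2)\not\equiv0$. On two-point measures, $\omega=\gamma^2$. Hence $\gamma$ takes only finitely many values on such measures.

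For points $0$ and $1$, put $[A]=A_0T_1-A_1T_0$ and $[Y]=Y_0T_1-Y_1T_0$. Under weights $m_0,m_1$, we have $U_0=m_1[A]/\tau$ and $U_1=-m_0[A]/\tau$, and likewise for $V$. Therefore
$$\gamma=\frac{m_0m_1(m_0+m_1)}{(m_0T_0+m_1T_1)^3}\,[A][Y].$$
The fraction is nonconstant whenever $(T_0,T_1)\ne0$. It follows that $[A][Y]=0$ for every pair of points.

Thus the points $(A/T,Y/T)$ with $T>0$ pairwise share a coordinate, which forces one coordinate to be constant. By symmetry, let it be $A/T$. Subtracting a multiple of $T$ from $A$ does not change $U$, so we may assume that $A=0$ where $T>0$. Pairing a point with $T>0$ and a point with $T=0$ shows that $AY=0$ at the latter. Hence $A=0$ on $\mathcal S_1=\{(T,Y)\ne0\}$. By linear independence, some point $2$ has $A_2\neq0$ and $T_2=Y_2=0$, and the vectors $(T,Y)$ on $\mathcal S_1$ span $\mathbb R^2$.

Take points $0,1\in\mathcal S_1$ with $[Y]\ne0$, and suppose $T_0\ne T_1$. Fix $m_0,m_1>0$ and vary $m_2$. Then $a=m_2A_2/\tau$ ranges over $\mathbb R$, and
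$$m(UV)=-a\,\frac{m_0m_1[Y](T_0-T_1)}{\tau},\qquad m(U^2)=a\tau A_2+a^2m(T^2),\qquad m(V^2)=\frac{m_0m_1(m_0+m_1)[Y]^2}{\tau^2}.$$
So $(\gamma,\omega)$ traces a whole parabola $\omega=\kappa_1\gamma+\kappa_2\gamma^2$, with
$$\kappa_2=\frac{(m_0T_0^2+m_1T_1^2)(m_0+m_1)}{m_0m_1(T_0-T_1)^2}.$$
This coefficient is unbounded in $(m_0,m_1)$. Then $F$ vanishes on infinitely many distinct parabolas, which is impossible.

Hence $T$ agrees at any two points of $\mathcal S_1$ whose vectors $(T,Y)$ are not parallel. Two parallel vectors are both nonparallel to some third one, so $T$ is constant on $\mathcal S_1$. The constant is positive, so $\mathcal S_1=\{T>0\}$. Thus $Y=0$ on $\{T=0\}$, and the original $A$ is constant on $\{T>0\}$. This is the condition of Definition 2.1. ∎

*Proof of Theorem 4.1(ii).*

**Step 1: $\mathcal G$ is a dense $G_\delta$.** Let $F_1,\dots,F_r$ be a basis of the polynomials of degree at most $N$. Put
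$$\Delta_N(p)=\det\Big(\int F_i(\gamma,\omega)F_j(\gamma,\omega)\,\chi\,d\mu_X\Big)_{i,j}.$$
Then $\mathcal G=\bigcap_N\{\Delta_N>0\}$. Each $\Delta_N$ is nonnegative and continuous, and it is real analytic along segments of the convex set $\mathcal M$. If it is positive at one density, then $\{\Delta_N>0\}$ is open and dense. Since $\mathcal M$ is a Baire space, it suffices to find one such density for each $N$.

The condition of Definition 2.1 fails on a set of positive measure. Divide this set into disjoint sets $\mathcal X_1,\dots,\mathcal X_r$ of positive measure. On $\mathcal X_j$, we use a conditional density proportional to $1+\theta_j^\top\phi$, with $\theta_j$ small. Elsewhere we use the constant one. For fixed $x$, the map
$$\theta\mapsto\int\phi\,(1+\theta^\top\phi)\,d\mu_W$$
is affine and onto $\mathcal E_x$. Given $F\neq0$, Lemma S.2 and Fubini's theorem provide a $\theta_j$ for which $F(\gamma,\omega)\chi\ne0$ almost everywhere on $\mathcal X_j$.

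Choose the $\theta_j$ in order. At stage $j$, consider the space of polynomials $F$ of degree at most $N$ for which $F(\gamma,\omega)\chi$ vanishes almost everywhere on the earlier sets. If this space is nonzero, apply the construction to a nonzero element of it. The dimension then drops. After $r$ stages the space is zero, so $\Delta_N>0$.

**Step 2: linearization.** Fix $p_0\in\mathcal G$, and write $D=D(p_0)$. Let $\mathcal T$ have dimension at most $q$ and satisfy (E) and (L). Put $C_0=I-K$. Inner products and norms are those of $L^2(p_0)$.

For $P_0g=0$, we have $P_0\log(1+g)=-\frac12\|g\|^2+O(\|g\|_\infty^3)$. Thus (L) gives $\|C_0e\|\le\|e\|$, and $C_0$ extends to a contraction on the mean-zero subspace of $L^2(p_0)$. The rank of $K$ remains at most $q$. By (E) and (1),
$$\Psi(\mathcal Tp_t)-\Psi(p_0)=t^2Q(C_0e)+o(t^2).\tag{S.3}$$
The left side also equals $t\langle D,C_0e\rangle+o(t)$. Hence $\langle D,e\rangle=\langle D,Ke\rangle$.

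Let $\mathcal H=\{e\in L^2(p_0):E_0[e\mid X]=0\}$. Let $C$ be the compression of $C_0$ to $\mathcal H$, and put $d=D-E_0[D\mid X]$. Then $C$ is a contraction and $I-C$ has rank at most $q$. Applying (S.2) to $C_0$ gives
$$\langle d,e\rangle^2\le\|D\|^2\|Ke\|^2\le2\|D\|^2\langle(I-C)e,e\rangle,\qquad e\in\mathcal H.\tag{S.4}$$

Let $\mathcal L$ be the square-integrable functions of $X$. With all quantities evaluated at $p_0$, define $uh=hU/\sqrt\tau$ and $vh=hV/\sqrt\tau$. The Gram-matrix assumption gives the hypotheses of Lemma S.1 on $u,v$. The operators $\gamma,\omega$ are multiplication by the functions of the same names.

At $p=p_0(1+g)$,
$$a-a_0=\frac{E_0[Ug\mid X]}{E_0[T(1+g)\mid X]},$$
and similarly for $b$. So a bounded direction in $\ker u^*$ preserves $a$ and the covariate law, and one in $\ker v^*$ preserves $b$ and the covariate law. By (2), for bounded $e\in\mathcal H$,
$$Q(C_0e)=-\langle u^*Ce,v^*Ce\rangle.\tag{S.5}$$

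**Step 3: a uniform lower bound.** Let $\delta(C)$ be the supremum of $|\langle u^*Ce,v^*Ce\rangle|$ over unit vectors in $\ker u^*\cup\ker v^*$. By (S.4), $d\perp\ker(I-C)$. If $\delta(C)=0$, Lemma S.1 gives a nonzero $F$ with $F(\gamma,\omega)\chi=0$ almost surely. This contradicts $p_0\in\mathcal G$.

Suppose next that $\delta(C_j)\to0$ for contractions $C_j$ that satisfy (S.4) and have $\operatorname{rank}(I-C_j)\le q$. Pass to the Hilbert ultrapowers of $\mathcal H$ and $\mathcal L$ along a free ultrafilter (Heinrich, 1980). The operators $u,v$ lift with the same algebraic relations and norm bounds. The sequence $(C_j)$ defines a contraction $C$ with $\operatorname{rank}(I-C)\le q$, and (S.4) persists.

The operator $I-u(u^*u)^{-1}u^*$ projects onto $\ker u^*$. Hence every element of the lifted kernel is represented by a sequence in the original kernel, and likewise for $v$. Thus (S.1) holds in the ultrapower. Lemma S.1, applied to the constant sequence $d$, gives the same contradiction.

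Consequently, $\delta(C)\ge2\eta_q$ for some $\eta_q>0$ that depends only on the target, $p_0$ and $q$. Bounded functions are dense in both kernels, because the projections from $L^2(p_0)$ onto them preserve boundedness. Equations (S.3) and (S.5) complete the proof. ∎

*Proof of Theorem 4.1(i).* This part uses Theorems 4.2 and 4.3(a), whose proofs do not depend on Theorem 4.1. Each $D_j(p)$ is continuous in $p$ and analytic along segments. If it is not identically zero, it is therefore nonzero on an open dense set. On the intersection of these sets, the scores of (4) are nonzero and orthogonal, so the rule is regular. Theorem 4.2 gives a targeting map of dimension at most three with (E) and (L). Passing to the limit in Theorem 4.3(a) gives (R). ∎

### S.2.2 Proof of Theorem 4.2

Write $p=p_0(1+g)$, $s_0=s(p_0)$ and $\mathcal I=P_0s_0s_0^\top$. Let $\dot\ell$ and $\ddot\ell$ be the first two $\epsilon$-derivatives of $\ell(p,\epsilon)=\log p(\epsilon)$. Function norms in this proof are supremum norms. All functions involved lie in a separable subspace of $L^\infty$, so versions can be chosen with $|\mathbb Pf|\le\|f\|$ for all of them almost surely.

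We use a fixed finite-dimensional space $\mathcal F\subset L^\infty$, whose generators are specified below. Put
$$\zeta_n=\max_m\ \sup_{f\in\mathcal F,\ \|f\|\le1}|(\mathbb P_m-P_0)f|.$$
This has the stated order, and it also bounds the corresponding supremum for $P_n$.

**Step 1: one fit.** Include the entries of $s_0$ and $\ddot\ell(p_0,0)$ in $\mathcal F$. Put $\sigma=\zeta_n+\|g\|$. Since $P_0\ddot\ell(p_0,0)=-\mathcal I$,
$$\mathbb Ps(p)=O(\sigma),\qquad\mathbb P\ddot\ell(p,\epsilon)=-\mathcal I+O(\sigma+\|\epsilon\|).$$
For small $\sigma$, the log-likelihood is therefore strongly concave on a fixed ball. Its maximizer is interior and satisfies
$$\hat\epsilon(p,\mathbb P)=\{\mathcal I^{-1}+O(\sigma)\}\,\mathbb Ps(p).\tag{S.6}$$

**Step 2: re-centering.** The difference
$$\Lambda(p,\epsilon,\epsilon')=\dot\ell(p(\epsilon),\epsilon')-\dot\ell(p,\epsilon+\epsilon')$$
vanishes at $\epsilon=0$. For $\epsilon,\epsilon'=O(\sigma)$, it equals $\Lambda_0\epsilon+O(\sigma\|\epsilon\|)$, where $\Lambda_0$ is its $\epsilon$-derivative at $(p_0,0,0)$. Include the entries of $\Lambda_0$ in $\mathcal F$.

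Both terms of $\Lambda(p_0,\epsilon,0)$ are scores at $p_0(\epsilon)$, so they have mean zero under that density. Differentiating at $\epsilon=0$ gives $P_0\Lambda_0=0$. Hence $\mathbb P\Lambda=O(\sigma\|\epsilon\|)$. Take $\epsilon'=\hat\epsilon(p,\mathbb P)-\epsilon$. Strong concavity then yields
$$\hat\epsilon(p(\epsilon),\mathbb P)=\hat\epsilon(p,\mathbb P)-\epsilon+O(\sigma\|\epsilon\|).$$

Set $\epsilon=\epsilon^k$ and average this identity. As long as the weights are unchanged, $\|\epsilon^{k+1}\|=O(\sigma)\|\epsilon^k\|$. The first step of each such phase has size $O(\sigma)$, and each step changes $g$ by $O(\|\epsilon^k\|)$. By induction, if $\sigma$ is small enough at the start of a phase, the steps at least halve and $\sigma$ grows by at most a constant factor. There are at most $M+1$ phases. For small $c_1$, it follows that
$$\sum_k\|\epsilon^k\|=O(\rho),\qquad\sup_k\|g^k\|=O(\rho).\tag{S.7}$$

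Under pooled updates there is one phase, and each step shrinks by a factor $O(\rho)$. The coefficients of $D(p)$ in the basis $s(p)$ are bounded near $p_0$. Thus (S.6) gives $|P_nD(p^k)|\le(c_2\rho)^{k+1}$. Steps 1 and 2 hold for any initial density, with $\rho=\|g^0\|+\zeta_n$.

**Step 3: a finite-dimensional approximation.** Taylor expansion gives bounded bilinear maps $\Xi_1,\Xi_2$ with
$$g^{k+1}-g^k=s_0^\top\epsilon^k+\Xi_1[g^k,\epsilon^k]+\Xi_2[\epsilon^k,\epsilon^k]+O(\rho^2\|\epsilon^k\|).$$
Put $\theta_k=\sum_{j<k}\epsilon^j$. Summing and using (S.7),
$$g^k=te+s_0^\top\theta_k+O(\rho^2).\tag{S.8}$$
Substitute (S.8) into $\Xi_1$ and sum again. This shows, uniformly in $k$, that $g^k$ is within $O(\rho^3)$ of a fixed finite-dimensional space. That space is spanned by $e$, the entries $s_{0j}$, and the ranges of $\Xi_1[e,\cdot]$, $\Xi_1[s_{0j},\cdot]$ and $\Xi_2$.

Include in $\mathcal F$ the values, on this space, of the first two derivatives of $D$ and $s$ with respect to $g$ at zero. Then $D(p^k)-D(p_0)$ is within $O(\rho^3)$ of an element of $\mathcal F$ of norm $O(\rho)$. Therefore
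$$(\mathbb P-P_0)\{D(p^k)-D(p_0)\}=O(\rho\zeta_n+\rho^3),\tag{S.9}$$
and the same bound holds for $s$.

**Step 4: the leading error.** Since $s(p^k)$ is centered under $p^k$, we have $P_0s(p^k)=-P_0[g^ks(p^k)]$. By (S.8) and (S.9),
$$\mathbb Ps(p^k)=-tP_0[s_0e]-\mathcal I\theta_k+O(\zeta_n+\rho^2).$$
This holds for every $\mathbb P$. By (S.6), either update in (3) gives
$$\theta_{k+1}=-t\,\mathcal I^{-1}P_0[s_0e]+O(\zeta_n+\rho^2).$$
Hence, for all $k\geq1$,
$$g^k=t\,\Pi e+O(\zeta_n+\rho^2).\tag{S.10}$$
By (1), $R_2(p^k,p_0)=t^2Q(\Pi e)+O\{\rho(\zeta_n+\rho^2)\}$. Now (5) follows from (S.9) and the identity
$$\Psi(p)+\mathbb PD(p)-\Psi(p_0)-\mathbb PD(p_0)=(\mathbb P-P_0)\{D(p)-D(p_0)\}+R_2(p,p_0).$$

Under $P_0$, the same argument applies with $\zeta_n=0$. Step 2 gives convergence and (E). Each step maximizes the likelihood over a family that contains the current density, which gives (L). Equation (S.10) gives $I-K=\Pi$. ∎

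### S.2.3 Proof of Corollary 4.1

Apply Theorem 4.1(ii) to the targeting map of Theorem 4.2. By (S.3), the resulting direction has $Q(\Pi e)\neq0$. For fixed $t$, the right side of (5) is $c_2|t|^3+o_{\mathbb P}(1)$, and $c_2|t|^3<|\beta|t^2/2$ when $|t|$ is small. For $t_n\to0$, it is $o_{\mathbb P}(n^{-1/2}+t_n^2)$. Since (5) is simultaneous in $k$, it applies at the stopping index. ∎

### S.2.4 Proof of Theorem 4.3

The density $p'=p(1+\epsilon_3D_3)$ has the same nuisance functions as $p$, because $E_p[D_3U\mid X]=E_p[D_3V\mid X]=0$. Under $p'$, the functions $U$, $V$ and $UV$ are conditionally centered. The last of these uses $\gamma=0$ at $p'$. Hence
$$p(\epsilon)=p'(1+\epsilon_1D_1)(1+\epsilon_2D_2)$$
integrates to one. If $\epsilon_1=0$, then $U$ remains conditionally centered under $p(\epsilon)$, so $a$ is unchanged. Likewise, $b$ is unchanged if $\epsilon_2=0$.

(a) If $a^k=a_0$, then $P_0D_1(p^k)=0$. Concavity gives $\epsilon_1^k=0$, so $a^{k+1}=a_0$. The same argument applies to $b$. By induction and (2), $R_2(p^k,p_0)=0$ for all $k$.

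(b) Steps 1 and 2 of Section S.2.2 apply with $\rho=O_{\mathbb P}(n^{-c})$. They give
$$P_nD(p^k)=O_{\mathbb P}(n^{-c(k+1)})=o_{\mathbb P}(n^{-1/2}).$$

Let $r_n=n^{-c/2}$. With probability tending to one, $\|p^0-p_0\|_\infty\le r_n$ and the history $(\epsilon^0,\dots,\epsilon^{k-1})$ lies in a ball of radius $r_n$ in at most $3k$ dimensions. Condition on $p^0$. For $i\le k$, the function $D_j(p^i)-D_j(p_0)$ is Lipschitz in that history in supremum norm, with envelope $O(r_n)$. The class therefore has bracketing integral $O(r_n)$. The expected supremum of its empirical process is at most a constant times this integral (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Thus
$$(P_n-P_0)\{D_j(p^i)-D_j(p_0)\}=o_{\mathbb P}(n^{-1/2}).\tag{S.11}$$

Since $|P_0D_1(p^i)|=O(\|a^i-a_0\|_{L^2(p_0)})$, strong concavity of the first scalar likelihood gives
$$|\epsilon_1^i|=O(|P_nD_1(p^i)|)=O_{\mathbb P}(\|a^i-a_0\|_{L^2(p_0)}+n^{-1/2}).$$
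The change in $a$ is smooth in $\epsilon$ and vanishes when $\epsilon_1=0$. Hence $\|a^{i+1}-a^i\|_\infty=O(|\epsilon_1^i|)$. After $k$ steps,
$$\|a^k-a_0\|_{L^2(p_0)}=O_{\mathbb P}(\|a^0-a_0\|_{L^2(p_0)}+n^{-1/2}),$$
and similarly for $b$. By (2), $R_2(p^k,p_0)=o_{\mathbb P}(n^{-1/2})$. The identity in Step 4 of Section S.2.2 and (S.11) finish the proof. ∎

### S.2.5 Proof of Theorem 4.4

Choose bounded $W_1,W_2\in\mathcal H$ whose conditional Gram matrix is uniformly positive definite. On $\mathcal H$, the operator $G^{-1}$ is bounded, self-adjoint and coercive, and it commutes with multiplication by functions of $X$. Testing against such functions shows that the matrix $E_0[W_iG^{-1}W_j\mid X]$ is symmetric, bounded and uniformly positive definite. After a bounded linear transformation depending on $X$, we may assume it is the identity.

Since $\mu_X$ is nonatomic, there are functions $h_1,h_2$ of $X$ that are jointly uniform on $[1,2]^2$ under $P_0$. Take the bilinear target with
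$$T=1,\qquad A=S=W_1,\qquad Y=h_1W_1+h_2W_2.$$
Then $a_0=b_0=0$ and $D(p_0)=W_1$.

Repeat Step 2 of Section S.2.1 with the inner product $P_0[g\,Gg']$. Loss descent makes $C_0$ a contraction. The orthogonal projection onto $\mathcal H$ is unchanged, because $G$ preserves $\mathcal H$. The operators are now $uh=G^{-1}(hA)$ and $vh=G^{-1}(hY)$, and the derivative of $\Psi$ is represented by $d=G^{-1}W_1$. Thus
$$u^*u=1,\qquad\gamma=h_1,\qquad\omega=h_1^2+h_2^2,\qquad u^*d=1.$$
Under (E) and (R), equations (S.3)–(S.5) give (S.1) and $d\perp\ker(I-C)$. Lemma S.1 then yields a nonzero polynomial with $F(h_1,h_1^2+h_2^2)=0$ almost surely. This is impossible, because the pair has a Lebesgue density. ∎

### S.2.6 Proof of Theorem 4.5

Extend $\Psi$ to positive multiples of densities by $\Psi(\lambda p)=\lambda\Psi(p)$. Its derivative is $h\mapsto\int f_ph$, where $f_p=D(p)+\Psi(p)$ on $\mathcal M$ and $f_{\lambda p}=f_p$. Let $H_p:L^\infty\to L^\infty$ be the derivative of $p\mapsto f_p$. Then $\int gHh=\int hHg$ and $Hp=0$.

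**Step 1: rigidity.** Suppose $H_p(pD(p))=0$ on an open subset of $\mathcal M$. We show that $H=0$ there.

The identity $H(pf)=0$ holds on an open cone. Differentiate it in a direction $h$ and integrate against $g$:
$$d^3\Psi[g,h,pf]+\int gH(fh)+\int p\,(Hg)(Hh)=0.$$
The first and third terms are symmetric in $g,h$, so the second is too. Therefore $H(fh)=fHh$. Writing $\mathsf f$ for multiplication by $f$, we have $H\mathsf f=\mathsf fH$ throughout the cone.

Differentiate this relation in a direction $h$. Let $H'$ be the derivative of $H$, put $g=Hh$, and let $\mathsf g$ be multiplication by $g$. We obtain
$$\mathsf fH'-H'\mathsf f=H\mathsf g-\mathsf gH=:Z.$$
Since $H$ and $\mathsf g$ commute with $\mathsf f$, so does $Z$. On complex $L^\infty$, it follows that
$$e^{i\lambda\mathsf f}H'e^{-i\lambda\mathsf f}=H'+i\lambda Z\qquad(\lambda\in\mathbb R).$$
The left side is bounded in $\lambda$, so $Z=0$. Applying $Z$ to $p$ gives $H(gp)=gHp=0$. Hence
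$$\int pg^2=\int gp\,Hh=\int h\,H(gp)=0.$$
Thus $Hh=0$ for every $h$. Consequently, the open set $\{p:H_p(pD(p))\ne0\}$ is dense in the set where $d^2\Psi\ne0$.

**Step 2: the bias.** Fix $p_0$ in that open set, and put $D=D(p_0)$. For a one-parameter rule, $\Pi e=e-\lambda(e)D$, where $\lambda(e)=P_0[eD]/P_0D^2$. The bilinear form of $Q$ satisfies $Q(e,D)=-\frac12P_0[e\,H(p_0D)]$.

Suppose $Q(\Pi e)=0$ on every $E_j$. Since $Q(e)=0$ there,
$$\lambda(e)\{2Q(e,D)-\lambda(e)Q(D)\}=0\qquad(e\in E_j).$$
This is a product of two linear forms, and the first is nonzero on $E_j$. The second therefore vanishes on each $E_j$. It is continuous in $L^2(p_0)$, so it vanishes on all mean-zero functions.

Taking $e=D$ gives $Q(D)=0$, and then $Q(e,D)=0$ for all $e$. Thus $H(p_0D)$ is constant. The constant is zero because $Hp_0=0$ and $H$ is symmetric. This contradicts the choice of $p_0$. ∎

### S.2.7 Proof of Proposition 4.6

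For (E) and (L), apply Theorem 4.2 to the rule $p\{1+\epsilon D(p)\}$. For the other two pairs, put $r=P_0D(p)$. By (2), any map with $\Psi(\mathcal Tp)=\Psi(p)+r$ satisfies (R).

For (E) and (R), take
$$\mathcal Tp=p\Big\{1+\frac{r\,D_3(p)}{\int D_3(p)^2p}\Big\}.$$
The nuisance functions are unchanged, so $D+\Psi$ is unchanged. Integrating this function against $\mathcal Tp$ gives $\Psi(\mathcal Tp)=\Psi(p)+r$. Then $D(\mathcal Tp)=D(p)-r$, which gives (E).

For (L) and (R), take $\mathcal Tp=p\{1+\epsilon D(p)\}$, where $\epsilon$ solves $\Psi(\mathcal Tp)=\Psi(p)+r$. Put $\sigma^2=P_0D(p_0)^2>0$. The implicit function theorem gives a solution $\epsilon=r\sigma^{-2}\{1+o(1)\}$ as $p\to p_0$. The gain in log-likelihood is
$$\epsilon r-\tfrac12\epsilon^2\sigma^2\{1+o(1)\}=\frac{r^2}{2\sigma^2}\{1+o(1)\}\ge0 .$$

At $p=p_t$, we have $r=-tP_0[eD(p_0)]+O(t^2)$. Both maps therefore have dimension one. ∎
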